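# Which matrix-valued radial covariances are mixtures of compactly supported scalar ones?

Claude

*Autonomous unpublished manuscript*

**Abstract** Compactly supported covariances for $m$-variate random fields are usually built by mixing compactly supported scalar covariances with matrix weights, or by convolution. We ask which radial models the first method reaches when the scalar components may have any fixed radius. If the spectral density $\mathbf S$ is comparable at infinity to a diagonal matrix of powers, a representation exists exactly when $\mathbf S'\mathbf S^{-1}$ has only simple poles on the real line. With no assumption at infinity, it suffices that the least eigenvalue of $\mathbf S$ be everywhere at least $1/(m+2)$ of its trace. For $m\ge2$ no smaller constant suffices, whatever the radius. For the bivariate Askey model, the radius needed has exact order $(\rho_*-\rho)^{-1/2}$ as the correlation $\rho$ approaches its largest valid value $\rho_*$. This is proved for almost all exponents in an explicit region, and for all large exponents in that region; for these, no mixture argument with bounded radius gives the sharp validity condition. For convolutions of kernels with power-like spectra, we find the asymptotic radius, with its exact constant, as the coherence tends to one.

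**Keywords** Askey function · Compact support · Convolution · Coregionalization · Scale mixture

## 1 Introduction

Compact support makes cokriging matrices sparse, but valid matrix-valued models with this property are hard to find. Porcu et al. (2013) obtain them from scale mixtures of Askey and Buhmann functions, and from convolutions of Askey functions. It is natural to ask whether the second method gives anything that the first cannot, and whether a better choice of mixture would turn their sufficient validity conditions into necessary ones. The related work is as follows.

1. *Scale mixtures* These underlie most compactly supported multivariate models (Genton and Kleiber 2015), including those of Daley et al. (2015) and Emery and Alegría (2022). They are used as sufficient conditions for validity.
2. *Linear model of coregionalization* This is a mixture with finitely many terms. Gneiting et al. (2010) and Bevilacqua et al. (2015) discuss its flexibility in parametric settings.
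3. *Convolutions* Kleiber (2017) shows that the convolution models of Gaspari and Cohn (1999) have spectral coherence identically one.
4. *Entangled matrix functions* A positive semidefinite matrix trigonometric polynomial need not be a sum of nonnegative scalar ones of the same degree with positive semidefinite weights (see Farenick 2023). In that setting the degree, which plays the part of our radius, is fixed.

Here the scalar components are arbitrary. Their radius may exceed that of the model, with cancellation outside its support. We study when some finite radius suffices and how large it must be. To our knowledge neither question has been treated before.

Three ingredients are borrowed. Deconvolution by a nonnegative kernel is the method of Reznick (1995), used for matrix polynomials on spheres by Fang and Fawzi (2021). The constant $\pi$ in Theorem 4 comes from Bohman's (1960) extremal problem, as it does in quantum phase estimation (Górecki et al. 2020). The easy half of Theorem 2 is the real form of an averaging identity for depolarizing maps (Horodecki and Horodecki 1999).

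Section 2 fixes notation. Section 3 gives the general results and treats the Askey model, and Sect. 4 treats convolutions. Proofs are in the Appendix.

## 2 Notation and the mixing radius

Let $\Phi_d^m(R)$ be the class of continuous, radial, positive definite mappings $\mathbf C$ from $\mathbb R^d$ to the real symmetric $m\times m$ matrices that vanish for $\|x\|\ge R$. Put $\Phi_d(R)=\Phi_d^1(R)$. The spectral density of $\mathbf C$ is

$$\mathbf S(u)=\int_{\mathbb R^d}e^{-iux_1}\mathbf C(x)\,dx .$$

A function *has type $R$* if it is entire and of exponential type at most $R$. By the theorems of Cramér and Paley–Wiener (see Ehm et al. 2004 for radial functions), the spectral densities of $\Phi_d^m(R)$ are exactly the even functions of type $R$ that are real, symmetric and positive semidefinite on $\mathbb R$, with $\int\operatorname{tr}\mathbf S(u)|u|^{d-1}du<\infty$.

Call $\mathbf C$ a *mixture of radius $R$* if

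$$\mathbf C(x)=\int_\Omega\varphi(x;\omega)A(\omega)\,\mu(d\omega),\qquad \varphi(\cdot;\omega)\in\Phi_d(R),\quad A(\omega)\succeq0, \tag{1}$$

where $\mu$ is $\sigma$-finite, the integrand is jointly measurable and the integral converges absolutely. The *mixing radius* $R^*(\mathbf C)$ is the infimum of such $R$, and is infinite if there is none.

The class (1) contains scale mixtures over bounded scales and linear models of coregionalization with compactly supported structures. By the matrix version of Schoenberg's theorem, it also contains every radial model multiplied by a scalar radial taper.

For $s_1,\dots,s_m\ge0$ we write $W(u)=\operatorname{diag}\big((1+|u|)^{-s_1},\dots,(1+|u|)^{-s_m}\big)$. The relation $X\asymp Y$ means $cY\preceq X\preceq c^{-1}Y$ for some $c>0$. The letter $M$ denotes constants that may change from line to line.

### 2.1 Askey functions

Let $f_\nu$ be the spectral density of $\psi_\nu(x)=(1-\|x\|)_+^\nu$. It is nonnegative for $\nu\ge(d+1)/2$ (Askey 1973). Put $c_d=\Gamma(d)\,|\mathbb S^{d-1}|$ and $h_\nu(u)=u^{d+1}f_\nu(u)/(c_d\nu)$. Termwise integration gives

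$$f_\nu(u)=|\mathbb S^{d-1}|\,B(d,\nu+1)\;{}_1F_2\Big(\tfrac{d+1}2;\tfrac{d+\nu+1}2,\tfrac{d+\nu+2}2;-\tfrac{u^2}4\Big).$$

The large-argument expansion of ${}_1F_2$ (Olver et al. 2010, Sect. 16.11) then yields

$$h_\nu(u)=1-\tfrac{d+1}2(\nu-1)(\nu-2)u^{-2}+O(u^{-4})+O\big(u^{(d+1)/2-\nu}\big),\qquad u\to\infty. \tag{2}$$

For $\nu'>\nu$, Euler's beta integral shows that $\psi_{\nu'}(x)=\mathbb E\,\psi_\nu(x/\beta)$ with $\beta\sim\mathrm{Beta}(\nu+1,\nu'-\nu)$. Equivalently,

$$h_{\nu'}(u)=\mathbb E\,h_\nu(\beta u),\qquad \beta\sim\mathrm{Beta}(\nu,\nu'-\nu). \tag{3}$$

Hence, for $\nu>(d+1)/2$, we have $f_\nu>0$ and $f_\nu(u)\asymp(1+|u|)^{-d-1}$ on $\mathbb R$.

## 3 Models that are mixtures, and models that are not

### 3.1 A characterization

**Theorem 1** *Let $\mathbf C\in\Phi_d^m(b)$ have spectral density $\mathbf S$ with $\det\mathbf S\not\equiv0$.*

*(i) If $R^*(\mathbf C)<\infty$, then every real pole of $\mathbf S'\mathbf S^{-1}$ is simple.*

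*(ii) Suppose that $\mathbf S(u)\asymp W(u)^2$ for large $|u|$, for some $s_1,\dots,s_m$. If every real pole of $\mathbf S'\mathbf S^{-1}$ is simple, then $R^*(\mathbf C)<\infty$. If also $s_1=\dots=s_m$, then (1) can be taken to be a finite sum.*

The obstruction is therefore local in frequency. In a mixture, a linear combination of the variables that has no power at a frequency $u_0$ must have cross-spectra with all the variables that vanish to second order at $u_0$. Positive definiteness forces only first order.

### 3.2 A sharp eigenvalue condition

**Theorem 2** *Let $d\ge1$ and $m\ge2$.*

*(i) If $\mathbf C\in\Phi_d^m(b)$ and $\lambda_{\min}(\mathbf S(u))\ge\operatorname{tr}\mathbf S(u)/(m+2)$ for all real $u$, then $\mathbf C$ is a mixture of radius $b$.*

*(ii) For every $c\in(0,1/(m+2))$ there is $\mathbf C\in\Phi_d^m(1)$ such that $\lambda_{\min}(\mathbf S(u))\ge c\operatorname{tr}\mathbf S(u)>0$ for all real $u$, and yet $R^*(\mathbf C)=\infty$.*

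For $m=2$, a spectral condition number of at most 3 gives a mixture with no increase in radius, while no larger bound guarantees any finite radius. Part (ii) also shows that the assumption at infinity in Theorem 1(ii) cannot be dropped.

### 3.3 The bivariate Askey model

For $\nu_1,\nu_2,\nu_{12}>(d+1)/2$, consider

$$\boldsymbol\Psi_\rho=\begin{pmatrix}\psi_{\nu_1}&\rho\,\psi_{\nu_{12}}\\ \rho\,\psi_{\nu_{12}}&\psi_{\nu_2}\end{pmatrix},\qquad \rho_*=\inf_{u\ge0}\frac{(f_{\nu_1}(u)f_{\nu_2}(u))^{1/2}}{f_{\nu_{12}}(u)}>0 .$$

The model is valid exactly when $|\rho|\le\rho_*$, and the sign of $\rho$ does not affect $R^*$. Let $\mathcal U$ be the set of triples satisfying

$$\nu_1,\nu_2>\tfrac{d+5}2,\qquad \nu_1+\nu_2\le2\nu_{12},\qquad 2\big(\nu_{12}-\tfrac32\big)^2<\big(\nu_1-\tfrac32\big)^2+\big(\nu_2-\tfrac32\big)^2. \tag{4}$$

It contains every parsimonious triple, $\nu_{12}=(\nu_1+\nu_2)/2$, with distinct $\nu_1,\nu_2>(d+5)/2$. For $d=2$ it contains the exponents $5.16$, $13.79$, $9.695$ fitted by Porcu et al. (2013).

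**Theorem 3** *(i) For all exponents greater than $(d+1)/2$ there is $M$ such that $R^*(\boldsymbol\Psi_\rho)\le M(\rho_*-\rho)^{-1/2}$ for $0\le\rho<\rho_*$.*

*(ii) There is $\nu_0=\nu_0(d)$ such that the following holds for Lebesgue almost every triple in $\mathcal U$, and for every triple in $\mathcal U$ with $\nu_1,\nu_2\ge\nu_0$. For some $c>0$,*

$$R^*(\boldsymbol\Psi_\rho)\ge c\,(\rho_*-\rho)^{-1/2}\quad(0\le\rho<\rho_*),\qquad R^*(\boldsymbol\Psi_{\rho_*})=\infty .$$

For the exponents in (ii), the largest correlation obtainable from mixtures of radius $R$ falls short of $\rho_*$ by an amount of exact order $R^{-2}$, whatever scalar functions are mixed. We have not computed $\nu_0$. The theorem therefore does not decide individual triples with small exponents, such as the fitted one.

## 4 Convolved functions

Let $C_1,\dots,C_m\in\Phi_d(b)$ have spectral densities $v_i(u)\asymp(1+|u|)^{-s_i}$ on $\mathbb R$. Askey functions with exponents above $(d+1)/2$, and with any radii, qualify.

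For $0\le\rho\le1$, let $\boldsymbol\Gamma_\rho\in\Phi_d^m(2b)$ have diagonal entries $C_i*C_i$ and off-diagonal entries $\rho\,C_i*C_j$. Each pair of variables then has coherence $\rho$. The model $\boldsymbol\Gamma_1$ is that of Theorem 4 in Porcu et al. (2013). Put

$$\ell_i=\frac{v_i'}{v_i},\qquad \bar\ell=\frac1m\sum_{i=1}^m\ell_i,\qquad \Lambda=\sup_{u\in\mathbb R}\sum_{i=1}^m\big(\ell_i(u)-\bar\ell(u)\big)^2 .$$

**Theorem 4** *Under these assumptions $\Lambda<\infty$ and*

$$\lim_{\rho\uparrow1}\,(1-\rho)^{1/2}R^*(\boldsymbol\Gamma_\rho)=\pi\sqrt\Lambda .$$

*Unless the $C_i$ are all proportional, $R^*(\boldsymbol\Gamma_1)=\infty$.*

Convolution is thus a different construction from mixing. A model of radius $2b$ can require scalar components of arbitrarily large radius. The factor $\pi$ is the same in every dimension and for any number of variables.

## Appendix

### Three lemmas

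Call a matrix function $\mathbf S$ on $\mathbb R$, not necessarily even, *$R$-decomposable* if

$$\mathbf S(u)=\int_\Omega f(u;\omega)A(\omega)\,\mu(d\omega), \tag{5}$$

with $A(\omega)\succeq0$ and each $f(\cdot;\omega)$ nonnegative on $\mathbb R$ and of type $R$. Sums preserve this property. Multiplication by a nonnegative scalar function of type $b$ gives an $(R+b)$-decomposable function.

If $\mathbf S$ is integrable, we may assume that each $f(\cdot;\omega)$ is integrable. Then $|f(z;\omega)|\le(R/\pi)e^{R|\operatorname{Im}z|}\|f(\cdot;\omega)\|_1$, so (5) may be differentiated under the integral sign.

**Lemma 5** *A compactly supported radial covariance is a mixture of radius $R$ if and only if its spectral density is $R$-decomposable. Finite sums correspond to finite sums.*

*Proof.* The Fourier transform of (1) has the form (5). Conversely, since $\mathbf S$ is even, we may replace $f(u;\omega)$ by $\frac12\{f(u;\omega)+f(-u;\omega)\}$. By Tonelli's theorem, $\int f(u;\omega)|u|^{d-1}du<\infty$ for almost every $\omega$ with $A(\omega)\ne0$. These functions are spectral densities of members of $\Phi_d(R)$, and Fourier inversion gives (1). ∎

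**Lemma 6** *Let $\mathbf S$ be integrable and $R$-decomposable, and let $p,q\in\mathbb R^m$. Then*

$$\int(p+uq)^\top\mathbf S(u)(p+uq)\,du\ \ge\ \frac{\pi^2}{R^2}\int q^\top\mathbf S(u)q\,du . \tag{6}$$

*Moreover, at every real point,*

$$(p^\top\mathbf S'q)^2\le p^\top\mathbf Sp\,\Big\{2\,q^\top\mathbf S''q+R^2\big(q^\top\mathbf Sq\cdot\sup_{\mathbb R}q^\top\mathbf Sq\big)^{1/2}\Big\}. \tag{7}$$

*Proof.* A nonnegative integrable $f$ of type $R$ equals $|g|^2$ on $\mathbb R$, where $g\in L^2$ has Fourier transform supported in $[-R/2,R/2]$ (Boas 1954, Sect. 7.5).

Plancherel's theorem and Wirtinger's inequality on that interval give Bohman's inequality

$$\int(u-c)^2f\,du\ge\pi^2R^{-2}\int f\,du\qquad(c\in\mathbb R).$$

Write $A(\omega)$ as a sum of matrices $aa^\top$, and apply this to $(a^\top p+u\,a^\top q)^2f$. Integration over $\omega$ gives (6).

For (7), use M. Riesz's interpolation formula

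$$g'(u)=\frac R2\sum_{k\in\mathbb Z}\frac{4(-1)^k}{\pi^2(2k+1)^2}\,g\Big(u+\frac{(2k+1)\pi}R\Big).$$

The moduli of the coefficients in the sum add up to one. Applying the formula twice, together with Jensen's inequality, gives $|g''|\le\frac14R^2\bar f^{1/2}$. Here $\bar f$ is an average of translates of $f$ under a probability measure depending only on $R$.

Since $f''=2|g'|^2+2\operatorname{Re}(g''\bar g)$, we obtain

$$(f')^2\le4f|g'|^2\le f\,\big\{2f''+R^2(f\bar f)^{1/2}\big\},$$

where the expression in braces is nonnegative. Insert this in the derivative of (5), use $(p^\top Aq)^2\le(p^\top Ap)(q^\top Aq)$, and apply the Cauchy–Schwarz inequality twice. ∎

Let $\kappa$ be an even nonnegative Schwartz function of type 1, with $\kappa(0)>0$, $\int\kappa=1$ and $\int u^2\kappa(u)\,du=\sigma^2$. We can take $\sigma$ arbitrarily close to $\pi$. Indeed, let $\kappa$ be proportional to $\hat g^2$, where $g\in C_c^\infty(-\frac12,\frac12)$ is even, nonnegative and close to $\cos\pi x$ in $H^1$; then $\sigma^2=\int g'^2/\int g^2$.

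Put $\kappa_R(u)=R\kappa(Ru)$ and $\|\mathbf S\|_W=\sup_{\mathbb R}\|W^{-1}\mathbf SW^{-1}\|$.

**Lemma 7** *Let $\mathbf S$ be of type $b$, real and symmetric on $\mathbb R$, with $\|\mathbf S\|_W\le M_0$. The constants below depend only on $b$, $W$, $M_0$ and $\kappa$.*

*(a) The norms $\|\mathbf S'\|_W$ and $\|\mathbf S''\|_W$ are at most $M$.*

*(b) For $R\ge R_0$ we have $\mathbf S=\kappa_R*\mathbf G$, where*

$$\Big\|\mathbf G-\mathbf S+\frac{\sigma^2}{2R^2}\mathbf S''\Big\|_W\le MR^{-4}.$$

*If $\mathbf G\succeq0$ on $\mathbb R$, then $\mathbf S$ is $R$-decomposable.*

*(c) If $\mathbf S\succeq\varepsilon W^2$ with $0<\varepsilon\le1$, then $\mathbf S$ is $M\varepsilon^{-1/2}$-decomposable. When the $s_i$ are equal, a finite sum suffices.*

*Proof.* We have

$$(1+|u-t|)^{-s}\le(1+|u|)^{-s}(1+|t|)^s. \tag{8}$$

Hence convolution with a Schwartz function is bounded for $\|\cdot\|_W$, uniformly over bounded sets of Schwartz functions. The Fourier transform of $\mathbf S$ is supported in $[-b,b]$. Choose an even $\eta\in C_c^\infty$ equal to 1 near that interval. The derivatives of $\mathbf S$ are its convolutions with the derivatives of the inverse transform of $\eta$. This gives (a).

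Near zero, $1/\hat\kappa(y)=1+\frac12\sigma^2y^2+y^4e(y)$ with $e$ smooth and even. For large $R$, the functions $E_R$ defined by $\hat E_R(x)=\eta(x)x^4e(x/R)$ form a bounded set of Schwartz functions. Put

$$\mathbf G=\mathbf S-\frac{\sigma^2}{2R^2}\mathbf S''+R^{-4}E_R*\mathbf S .$$

Taking transforms shows that $\mathbf S(u)=\int\kappa_R(u-t)\mathbf G(t)\,dt$. This has the form (5) when $\mathbf G\succeq0$, which proves (b).

In (c), parts (a) and (b) give $\mathbf G\succeq\frac12\varepsilon W^2$ for $R=M\varepsilon^{-1/2}$ with $M$ large. If $W$ is scalar, then $W^{-2}\mathbf G$ stays in a compact set of positive definite matrices. Such a set lies in the cone generated by finitely many $A_l\succeq0$. Thus $\mathbf G=\sum g_lA_l$ with bounded measurable $g_l\ge0$, and $\mathbf S=\sum(\kappa_R*g_l)A_l$. ∎

### Proof of Theorem 1

Fix a real $u_0$ and write $t=u-u_0$. Both decomposability and the order of a pole of $\mathbf S'\mathbf S^{-1}$ are unchanged when $\mathbf S$ is replaced by $P^\top\mathbf SP$, with $P$ constant and invertible.

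*(i)* Start from (5), discarding components that vanish identically. Let $\Omega_k$ be the set of $\omega$ for which $f(\cdot;\omega)$ vanishes at $u_0$ to order exactly $2k$. The integral over $\Omega_k$ equals $t^{2k}(B_k+O(t))$ with $B_k\succeq0$.

If $B_kx=0$, then $A(\omega)x=0$ for almost all $\omega\in\Omega_k$. So that integral annihilates $x$ at every frequency. Put $N_0=\mathbb R^m$ and $N_k=\bigcap_{j<k}\ker B_j$. Then

$$\mathbf Sx=t^{2k}(B_kx+O(t))\qquad(x\in N_k).$$

Also $\bigcap_kN_k=\{0\}$, because $\det\mathbf S\not\equiv0$.

Take an orthonormal basis with $e_i\in N_{k_i}\ominus N_{k_i+1}$. In this basis, $\mathbf S=H(t)\operatorname{diag}(t^{2k_i})$ with $H$ analytic and $H(0)_{ji}=e_j^\top B_{k_i}e_i$. This entry vanishes if $k_j>k_i$, so $H(0)$ is block triangular. Its diagonal blocks are the compressions of the $B_k$ to $N_k\ominus N_{k+1}$, and these are positive definite. Hence $H(0)$ is invertible, and

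$$\mathbf S'\mathbf S^{-1}=H'H^{-1}+t^{-1}H\operatorname{diag}(2k_i)H^{-1}$$

has at most a simple pole.

*(ii) Step 1: local form.* Let $V_n=\{x\in\mathbb R^m:\mathbf Sx=O(t^n)\}$. Take an orthonormal basis with $e_i\in V_{n_i}\ominus V_{n_i+1}$ and $n_1\le\dots\le n_m$. Write $\mathbf Se_i=t^{n_i}(y_i+O(t))$.

By hypothesis $B(t)=t\mathbf S'\mathbf S^{-1}$ is analytic at $t=0$. The identity $t\mathbf S'e_i=B\mathbf Se_i$ gives $B(0)y_i=n_iy_i$. The $y_i$ that share a value of $n_i$ are independent, by the choice of basis. Eigenvectors for different eigenvalues are independent, so the matrix $[y_1,\dots,y_m]$ is invertible.

Work in this basis. Symmetry gives $S_{ij}=O(t^{\max(n_i,n_j)})$, so $[y_1,\dots,y_m]$ is block triangular, and its diagonal blocks are invertible. These blocks are the leading coefficients of principal submatrices of $\mathbf S$, which is positive semidefinite on both sides of $u_0$. So the blocks are positive definite and the $n_i$ are even. After a change of basis within each block we have, for $i<j$,

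$$S_{ii}=t^{n_i}(1+O(t)),\qquad S_{ij}=\begin{cases}O(t^{n_j+1}),&n_i=n_j,\\ O(t^{n_j}),&n_i<n_j.\end{cases} \tag{9}$$

*Step 2: local decomposition.* Let $\mathbf S$ be any real symmetric analytic matrix satisfying (9). For each pair $i<j$, put

$$a_\pm=\lambda e_i\pm e_j,\qquad \phi_\pm=\tfrac12\big(t^{n_j}/m\pm S_{ij}/\lambda\big).$$

Take $\lambda=1$ if $n_i=n_j$. Otherwise take $\lambda$ so large that both functions $\phi_\pm/t^{n_j}$ are positive at $t=0$. Then

$$\phi_+a_+a_+^\top+\phi_-a_-a_-^\top=\frac{t^{n_j}}m\big(\lambda^2e_ie_i^\top+e_je_j^\top\big)+S_{ij}\big(e_ie_j^\top+e_je_i^\top\big).$$

Subtracting these matrices for all pairs leaves a diagonal matrix. Its $i$th entry is $t^{n_i}(\gamma_i+O(t))$ with $\gamma_i\ge1/m$. Each coefficient function is therefore an even power of $t$ times a positive analytic function. Hence, near $u_0$, $\mathbf S$ is a finite sum of terms $g^2aa^\top$, with $g$ real analytic and $a$ constant.

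*Step 3: removing the zeros.* Return to the original basis. The set $Z$ of real zeros of $\det\mathbf S$ is finite. If it is empty, Lemmas 7(c) and 5 finish the proof. Otherwise choose an integer $K$ such that $2K$ exceeds all the $n_i$ at all points of $Z$, and put

$$\Pi(u)=\prod_{z\in Z}(u-z)^{2K}.$$

Subtracting $\Pi I$ does not disturb (9). So near each $z\in Z$, Step 2 gives $\mathbf S-\Pi I=\sum_lg_{zl}^2a_{zl}a_{zl}^\top$.

By Hermite interpolation, choose real polynomials $P_{zl}$ that agree up to order $2K$ with $g_{zl}$ at $z$, and with zero at the other points of $Z$. Put $\mathbf L=\sum_{z,l}P_{zl}^2a_{zl}a_{zl}^\top$. Then $(\mathbf S-\mathbf L)/\Pi$ is entire and equals $I$ on $Z$. It is therefore $\succeq\frac12I$ on a bounded open neighbourhood $U$ of $Z$ in $\mathbb R$.

Now put

$$\chi_0(u)=1-\prod_{z\in Z}\Big(1-\frac{\sin^2(u-z)}{(u-z)^2}\Big)^K,\qquad \chi=\chi_0^N .$$

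The function $\chi$ has finite type, $0\le\chi\le1$ on $\mathbb R$, and $(1-\chi)/\Pi$ is entire. On $\mathbb R\setminus U$ we have $\mathbf S\asymp W^2$, $\sup\chi_0<1$ and $\chi_0=O(u^{-2})$. Thus $\chi\mathbf L\preceq\frac12\mathbf S$ there when $N$ is large.

The function

$$\mathbf T=\frac{\mathbf S-\chi\mathbf L}\Pi=\frac{\mathbf S-\mathbf L}\Pi+\frac{1-\chi}\Pi\,\mathbf L$$

is entire and of finite type. It is $\succeq\frac12I$ on $U$, and lies between $\mathbf S/(2\Pi)$ and $\mathbf S/\Pi$ on $\mathbb R\setminus U$. So Lemma 7(c) applies to $\mathbf T$, with each $s_i$ replaced by $s_i+K|Z|$. Hence $\mathbf S=\chi\mathbf L+\Pi\mathbf T$ is decomposable, by a finite sum if the $s_i$ are equal. Lemma 5 completes the proof. ∎

### Proof of Theorem 2

*(i)* Put $\mathbf T=\frac12\{\mathbf S-(m+2)^{-1}(\operatorname{tr}\mathbf S)I\}$. Then $\mathbf T\succeq0$ and $\operatorname{tr}\mathbf T=\operatorname{tr}\mathbf S/(m+2)$. For a standard Gaussian vector $\xi\in\mathbb R^m$,

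$$\mathbb E\big[(\xi^\top\mathbf T\xi)\,\xi\xi^\top\big]=2\mathbf T+(\operatorname{tr}\mathbf T)I=\mathbf S .$$

This is a $b$-decomposition, and Lemma 5 applies.

*(ii)* Choose $\tau>2$ with $1/(m+\tau)\ge c$. Put $f(u)=f_{d+1}(u/4)$, $g(u)=\cos(u/4)$ and $y=(g,f,0,\dots,0)^\top$, and define

$$\mathbf S=f^2\big\{(f^2+g^2)I+\tau\,yy^\top\big\}.$$

This is the spectral density of a member of $\Phi_d^m(1)$, and $\lambda_{\min}(\mathbf S)=\operatorname{tr}\mathbf S/(m+\tau)>0$.

Let $u_n\to\infty$ be zeros of $g$, and put $\delta=f(u_n)$, which tends to zero. Lemma 7(a) gives $|f'|+|f''|\le Mf$. So at $u_n$,

$$S_{11}=\delta^4,\qquad |S_{12}'|=\tfrac14\tau\delta^3,\qquad S_{22}=(1+\tau)\delta^4,\qquad S_{22}''=\tfrac18\delta^2+O(\delta^4).$$

Put $w(u)=\kappa(u-u_n)/\kappa(0)$. Since $w(u_n)=1$ and $w'(u_n)=0$, the same four relations hold for $w\mathbf S$. By (8), $\sup wS_{22}=O(\delta^2)$ uniformly in $n$.

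If $\mathbf S$ were $R$-decomposable, then (7) for $w\mathbf S$, with $p=e_1$ and $q=e_2$, would give

$$\tfrac1{16}\tau^2\delta^6\le\delta^4\big\{\tfrac14\delta^2+O(\delta^4)+(R+1)^2O(\delta^3)\big\}.$$

Letting $n\to\infty$ gives $\tau\le2$, a contradiction. ∎

### Proof of Theorem 3

Write $\ell(\nu,u)=f_\nu'(u)/f_\nu(u)$.

**Lemma 8** *There is $\nu_0(d)$ such that, for every $u>0$, $\ell(\nu,u)$ is strictly increasing in $\nu$ on $[\nu_0,\infty)$.*

*Proof.* Let $\theta=u\,d/du$. It suffices to show that $\theta^2\log h_\nu<0$ on $(0,\infty)$ for all large $\nu$. Indeed, for $\nu'>\nu$, (3) expresses $\theta\log h_{\nu'}(u)$ as a weighted average of the values of $\theta\log h_\nu$ on $(0,u)$. These values then exceed $\theta\log h_\nu(u)$.

Transforming the identity $x\cdot\nabla\psi_\nu=\nu(\psi_\nu-\psi_{\nu-1})$ gives

$$\theta h_\nu=(\nu-1)(h_{\nu-1}-h_\nu).$$

Fix $\lambda=d+5$. Applying this relation twice and using (2), we find that $\zeta(u)=u^2\theta^2h_\lambda(u)$ is bounded on $(0,\infty)$. Its limit at infinity is $-2(d+1)(\lambda-1)(\lambda-2)<0$.

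By (3), for $\nu>\lambda$ the quantity $u^2\theta^2h_\nu(u)$ is a positive multiple of $\mathbb E\,\zeta(\beta u)$, with $\beta\sim\mathrm{Beta}(\lambda-2,\nu-\lambda)$. As $\nu\to\infty$, $\nu\beta$ converges in law to a gamma variable. So there is $V$ such that $\theta^2h_\nu(u)<0$ for all large $\nu$ and all $u\ge V\nu$. In that range, $\theta^2\log h_\nu\le\theta^2h_\nu/h_\nu<0$.

For the remaining range, put $u=\nu v$ with $0<v\le V$. Since $(1-r/\nu)_+^\nu\le e^{-r}$, dominated convergence gives

$$\nu^df_\nu(\nu v)\to c_d(1+v^2)^{-(d+1)/2},$$

uniformly and together with two derivatives. An even smooth function $L$ satisfies $v^{-2}\theta^2L(v)=L''(v)+\int_0^1L''(sv)\,ds$. Hence

$$v^{-2}(\theta^2\log h_\nu)(\nu v)\to-2(d+1)(1+v^2)^{-2}$$

uniformly on $(0,V]$, and the lemma follows. ∎

*(i)* Let $\mathbf S_\rho$ be the spectral density of $\boldsymbol\Psi_\rho$. Then

$$\mathbf S_\rho=(\rho/\rho_*)\mathbf S_{\rho_*}+(1-\rho/\rho_*)\operatorname{diag}(f_{\nu_1},f_{\nu_2}).$$

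Apply Lemma 7(c) with $s_1=s_2=(d+1)/2$ and $\varepsilon$ proportional to $\rho_*-\rho$.

*(ii)* Take a triple in $\mathcal U$; by (4), $\nu_1\ne\nu_2$. Put $Q=f_{\nu_1}f_{\nu_2}/f_{\nu_{12}}^2$. Since $\psi_{\nu_{12}}^2\le\psi_{\nu_1}\psi_{\nu_2}$, the Cauchy–Schwarz inequality gives $Q(0)\ge1$. By (2) and (4),

$$Q(u)=\frac{\nu_1\nu_2}{\nu_{12}^2}\big(1-\gamma u^{-2}+o(u^{-2})\big),\qquad \gamma>0,\quad \frac{\nu_1\nu_2}{\nu_{12}^2}<1 .$$

So $Q$ attains its infimum $\rho_*^2$ at some $u_0\in(0,\infty)$.

Put $\Delta=\ell(\nu_1,u_0)-\ell(\nu_2,u_0)$, and define

$$p=\big(f_{\nu_1}(u_0)^{-1/2},-f_{\nu_2}(u_0)^{-1/2}\big)^\top,\qquad q=\big(f_{\nu_1}(u_0)^{-1/2},f_{\nu_2}(u_0)^{-1/2}\big)^\top .$$

At $u_0$ we have $p^\top\mathbf S_\rho p=2(1-\rho/\rho_*)$ and $p^\top\mathbf S_\rho'q=\Delta$. Any mixture representing $\boldsymbol\Psi_\rho$ has radius $R\ge1$, so (7) gives

$$\Delta^2\le MR^2(1-\rho/\rho_*),\qquad 0\le\rho\le\rho_*,$$

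with $M$ independent of $\rho$ and $R$. This proves both assertions whenever $\Delta\ne0$. By Lemma 8, that is so if $\nu_1,\nu_2\ge\nu_0$.

It remains to show that $\Delta\ne0$ for almost every triple. If $\Delta=0$, then $Q'(u_0)=0$ gives

$$\ell(\nu_1,u)=\ell(\nu_2,u)=\ell(\nu_{12},u) \tag{10}$$

at $u=u_0$. The function $\ell$ is jointly analytic for $\nu>(d+1)/2$ and $u>0$. By Lemma 8 it is not constant in $\nu$ for any $u$.

Thus, at a solution $(\nu_1,\nu_2,\nu_{12},u)$ of (10), the function $F(\nu)=\ell(\nu,u)-\ell(\nu_1,u)$ vanishes at $\nu_2$ and $\nu_{12}$ to some finite orders $j$ and $k$. For fixed $j$ and $k$, the conditions

$$F^{(j-1)}(\nu_2)=0\ne F^{(j)}(\nu_2),\qquad F^{(k-1)}(\nu_{12})=0\ne F^{(k)}(\nu_{12})$$

define a smooth two-dimensional submanifold of $\mathbb R^4$, by the implicit function theorem. The solutions of (10) lie in countably many such surfaces. Their projection to the three exponents therefore has measure zero. ∎

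### Proof of Theorem 4

Put $\varepsilon=1-\rho$, $v=(v_i)$, $D=\operatorname{diag}(v_i)$, $\ell=(\ell_i)$ and $z=(v_i''/v_i)$. Let $\mathbf 1$ be the vector of ones. The spectral density of $\boldsymbol\Gamma_\rho$ is

$$\mathbf S=\rho\,vv^\top+\varepsilon D^2 .$$

By Lemma 7(a), $\ell$ and $z$ are bounded. Hence $\Lambda$ is finite. It is the supremum of $(y^\top\ell(u))^2$ over real $u$ and unit vectors $y\perp\mathbf 1$.

*Upper bound.* Fix $\tau>\sigma^2\Lambda$ and put $R^2=\tau/\varepsilon$. Since $D\asymp W$, Lemma 7(b) gives, uniformly in $u$,

$$D^{-1}\mathbf GD^{-1}=\rho\,\mathbf 1\mathbf 1^\top+\varepsilon I-\frac{\varepsilon\sigma^2}{2\tau}\big(2\ell\ell^\top+z\mathbf 1^\top+\mathbf 1z^\top\big)+O(\varepsilon^2).$$

Consider a unit vector $\alpha m^{-1/2}\mathbf 1+y$ with $y\perp\mathbf 1$. For $\rho\ge\frac12$, the quadratic form at this vector is at least

$$\rho m\alpha^2-M\varepsilon|\alpha|+\varepsilon(1-\sigma^2\Lambda/\tau)-M\varepsilon^2\ \ge\ \varepsilon(1-\sigma^2\Lambda/\tau)-O(\varepsilon^2).$$

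So $\mathbf G\succeq0$ for small $\varepsilon$, and $\limsup\varepsilon^{1/2}R^*(\boldsymbol\Gamma_\rho)\le\tau^{1/2}$. Now let $\tau\downarrow\sigma^2\Lambda$ and $\sigma\to\pi$.

*Lower bound.* Fix $u_0$ and a unit vector $y\perp\mathbf 1$. Put $n(u)=D(u)^{-1}y$, $p=n(u_0)$, $q=n'(u_0)$ and $t=u-u_0$. Then $v^\top n\equiv0$ and $\|Dn\|\equiv1$. As $v$ and its derivatives are bounded, for all real $t$ we have

$$|v^\top(p+tq)|\le Mt^2,\qquad \|D(p+tq)\|^2\le1+M(|t|+t^2).$$

Also $v(u_0)^\top q=-y^\top\ell(u_0)$.

Suppose that $\mathbf S$ is $R$-decomposable, and let $\delta=\varepsilon^{1/3}$. Then $\kappa_{1/\delta}(t)\mathbf S(u_0+t)$ is $(R+1/\delta)$-decomposable. Applying (6) to it gives

$$O(\delta^4)+\varepsilon(1+O(\delta))\ \ge\ \frac{\pi^2\rho}{(R+1/\delta)^2}\big\{(y^\top\ell(u_0))^2+O(\delta)\big\},$$

with error terms independent of $R$. Since $\delta^4=o(\varepsilon)$ and $\varepsilon^{1/2}/\delta\to0$,

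$$\liminf_{\rho\uparrow1}\varepsilon^{1/2}R^*(\boldsymbol\Gamma_\rho)\ge\pi|y^\top\ell(u_0)| .$$

Taking the supremum over $u_0$ and $y$ proves the limit formula.

Finally, $\boldsymbol\Gamma_\rho=\rho\boldsymbol\Gamma_1+\varepsilon\boldsymbol\Gamma_0$, and $\boldsymbol\Gamma_0$ is a mixture of radius $2b$. Hence $R^*(\boldsymbol\Gamma_\rho)\le\max\{R^*(\boldsymbol\Gamma_1),2b\}$. If the $C_i$ are not all proportional, then $\Lambda>0$ and the left side is unbounded. So $R^*(\boldsymbol\Gamma_1)=\infty$. ∎
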